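# Leave-One-Out Planning for Optimal Discovery with Overlapping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal discovery, a learner divides $n$ draws among $K$ random generators, called experts, to collect as many distinct interesting items as possible. Bubeck, Ernst and Garivier proved that their algorithm Good-UCB is asymptotically optimal for uniform experts with disjoint supports. They asked what happens when supports overlap, and what the best rate of convergence is. We show that overlap forces linear regret on Good-UCB and on every policy that ignores the horizon. We then introduce **leave-one-out planning** (**LOOP**), which compares only plans that never use some expert again. For $K\ge3$ uniform experts with arbitrary, unknown supports, LOOP has regret $\tilde O(n^{1-1/(K-1)})$, and we prove that this exponent is optimal. The same exponent is optimal for arbitrary experts that report the probability of their own draws.

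## 1 Introduction

Many search tasks reward an item only the first time it is found. Examples include finding dangerous contingencies in a power grid, collecting species, and drawing distinct valid outputs from generative models. Bubeck et al. (2011, 2013) formalized the choice among several generators as *optimal discovery with probabilistic expert advice*. Their algorithm, Good-UCB, queries the expert with the largest optimistic estimate of the chance of a new discovery.

Their guarantees assume that no two experts share an interesting item. Under this assumption, Good-UCB has regret $O(\sqrt{Kn\log n})$. For uniform experts, it is also optimal at every horizon in the limit of large supports. Their experiments suggested that optimality might survive under weaker assumptions. Section 7 of Bubeck et al. (2011) leaves open both the overlapping case and the optimal rate of convergence.

We find that overlap changes the answer even for uniform experts (Section 3). Requests to an expert are wasted if the other experts would later have produced its items anyway. Whether this happens can depend on the intersection of $K-1$ supports, which is invisible in a small sample.

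Our algorithm, LOOP, shows that this is the only obstacle up to logarithmic factors (Section 4). The value of an allocation depends on the intersection of all $K$ supports, but the learner never needs to estimate that intersection. For $K\ge4$ and large $n$, the minimax regret satisfies
$$c_K\,n^{1-\frac1{K-1}}\;\le\;R_K(n)\;\le\;CK\,n^{1-\frac1{K-1}}(\log 2n)^{\frac1{K-1}}.$$

Our contributions are as follows.

1. We prove that Good-UCB loses its asymptotic optimality with four overlapping uniform experts of equal support size.
2. We prove the lower bound above for all policies, even those that know the horizon and the support sizes.
3. We prove the upper bound for LOOP, both for uniform experts of unknown sizes and for arbitrary experts that score their own draws.

## 2 Preliminaries

**Discovery with probabilistic experts.** An instance consists of $K\ge2$ distributions $p_1,\dots,p_K$ on a countable set and a subset $A$ of interesting items. A policy makes $n$ adaptive, possibly randomized requests. A request to expert $i$ returns an independent draw $x\sim p_i$ and reveals whether $x\in A$.

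Let $D_n$ be the number of distinct interesting items found, and let $\mathbf n=(n_1,\dots,n_K)$ count the requests to each expert. Let $\mathrm{OPT}_n$ be the supremum of $\mathbb E D_n$ over adaptive policies that know the instance. The regret is $\mathrm{Reg}_n=\mathrm{OPT}_n-\mathbb E D_n$.

**Two models.** We write $R_K(n)$ for the minimax regret in either of the following models.

- *Uniform experts.* Each $p_i$ is uniform on a finite set. The sets and their sizes $N_i$ are unknown.
- *Self-scoring experts.* The $p_i$ are arbitrary and unknown. A draw $x$ from expert $i$ comes with the number $p_i(x)$, but with no score from any other expert.

**A concave proxy for the number of discoveries.** Give expert $i$ a *tape*: a rate-one Poisson process whose arrivals carry independent draws from $p_i$. A request reads the next draw on that tape. Item $x$ arrives on tape $i$ at rate $p_i(x)$, independently over all pairs $(i,x)$.

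Write $p(x)=(p_1(x),\dots,p_K(x))$. If each tape $i$ is read up to time $a_i$, the expected number of discoveries is
$$F(a)=\sum_{x\in A}\bigl(1-e^{-\langle a,p(x)\rangle}\bigr),\qquad a\in\mathbb R_+^K .$$
The function $F$ is concave, $F(0)=0$, and $0\le\partial_iF\le1$. Write $|a|=\sum_i a_i$ and $F^*=\max_{|a|=n}F(a)$.

**Lemma 2.1.** *Let $\Delta_n=2\sqrt{Kn\log 2n}$. Every policy satisfies $|\mathbb E D_n-\mathbb E F(\mathbf n)|\le\Delta_n$. Moreover, $F^*-\Delta_n-K\le \mathrm{OPT}_n\le F^*+\Delta_n$.*

The proof is in Appendix B.1.

## 3 Missing-Mass Exploration and Where It Breaks

We first identify the cost of a request (Section 3.1). We use it to rule out horizon-free policies (Section 3.2), and then to bound the regret of every policy from below (Section 3.3).

### 3.1 Missing mass and the cost of a request

The *missing mass* of an expert is its probability of returning an undiscovered interesting item. Its expectation at allocation $a$ is $\partial_iF(a)$. Good-UCB maximizes an estimate of the current missing mass plus a confidence bonus. It is *horizon-free*, meaning that its choices do not depend on $n$.

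To describe large uniform instances, fix integers $\nu_S\ge0$ for nonempty $S\subseteq[K]$ and positive integers $\sigma_i\ge\sum_{S\ni i}\nu_S$. The instance $\mathcal I(\nu,\sigma,m)$ has $m\nu_S$ interesting items of *type* $S$, which lie in exactly the supports indexed by $S$. Support $i$ is padded with private uninteresting items to size $m\sigma_i$. Then
$$\partial_iF(z)=\frac1{\sigma_i}\sum_{S\ni i}\nu_S\prod_{k\in S}y_k,\qquad y_k=e^{-z_k/(m\sigma_k)}.\tag{1}$$

**Definition 3.1 (Macroscopic optimality).** A policy is *macroscopically optimal* for $(\nu,\sigma)$ if, for every $\theta>0$, its regret on $\mathcal I(\nu,\sigma,m)$ at horizon $\lfloor\theta m\rfloor$ is $o(m)$.

Bubeck et al. proved this property for Good-UCB with disjoint supports of equal size.

**Lemma 3.2 (Cost of a request).** *Suppose that $z\in\mathbb R_+^K$, $|z|=n$, and $\partial_iF(z)=\mu$ whenever $z_i>0$. Then every policy satisfies*
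$$\mathrm{Reg}_n\ge\sum_i\bigl(\mu-\partial_iF(z)\bigr)\mathbb E n_i-2\Delta_n-K .$$

*Proof.* By concavity,
$$F(\mathbf n)\le F(z)+\langle\nabla F(z),\mathbf n-z\rangle=F(z)-\sum_i(\mu-\partial_iF(z))n_i.$$
Take expectations and apply Lemma 2.1. ∎

> **Implication.** The cost of a request is set by the missing masses at the end of an optimal allocation. With overlap, the current missing masses can rank the experts in the opposite order.

### 3.2 Failure of horizon-free policies

**Proposition 3.3.** *There are four uniform experts with supports of size $6m$ such that, for large $m$, every horizon-free policy has*
$$\max\{\mathrm{Reg}_{3m},\mathrm{Reg}_{18m}\}\ge m/50 .$$
*This holds even if the policy knows the instance. In particular, Good-UCB is not macroscopically optimal.*

*Proof.* Take $\sigma_i=6$. Let $\nu_S=1$ for $S=\{1\},\{2\},\{3\}$, let $\nu_S=2$ for $S=\{1,2,4\},\{1,3,4\},\{2,3,4\}$, and let $\nu_S=0$ otherwise. For $i\le3$, equation (1) gives
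$$\begin{aligned}
\partial_4F-\partial_iF&=(2e^{-1/2}-1)/6>0.016&&\text{at }(0,0,0,3m),\\
\partial_iF-\partial_4F&=(e^{-1}-2e^{-2})/6>0.016&&\text{at }(6m,6m,6m,0).
\end{aligned}$$
Lemma 3.2 therefore charges each of the first $3m$ requests at least $0.016$ at one of the two horizons. Hence $\mathrm{Reg}_{3m}+\mathrm{Reg}_{18m}\ge0.048m-O(\sqrt{m\log m})$. ∎

### 3.3 Extension to policies that know the horizon

**Theorem 3.4 (Lower bound).** *Fix $K$. There is $c_K>0$ such that, for all large $n$ and every policy, the following hold.*

*(a) If $K\ge4$, some uniform instance gives regret at least $c_Kn^{1-1/(K-1)}$.*

*(b) If $K\ge5$, some uniform instance with equal support sizes gives regret at least $c_Kn^{1-1/(K-2)}$.*

*(c) If $K\ge2$, some uniform instance with equal support sizes gives regret at least $c_K\sqrt n$.*

*The bounds hold even when the support sizes are known, so they apply to both models. In (a) and (b), all supports have size $\Theta_K(n)$.*

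The proof is in Appendix B.2.

> **Intuition.** When supports have size of order $n$, an item is first seen from $k$ different experts after about $n^{1-1/k}$ requests to each. We build $K$ instances that agree on the sizes of all intersections of at most $K-2$ supports. In instance $j$, every request to expert $j$ has constant cost. Until $(K-1)$-fold coincidences appear, the learner cannot tell which expert to avoid.

## 4 Leave-One-Out Planning with the Optimal Exponent

LOOP proceeds in $n$ rounds. Each round advances one tape by one time unit, which the learner implements by generating the arrival times itself. Let $a$ be the vector of current tape times and let $s=n-|a|$ be the number of remaining rounds. A *plan* is a vector $v\in\mathbb R_+^K$ with $|v|=s$. The best value still attainable is
$$V(a)=\max_{|v|=s}F(a+v).$$

**Plans that omit an expert suffice.** Let $\mathcal V_s$ be the set of integer plans with at least one zero coordinate. All of these plans may be far from optimal. Nevertheless, one step toward the best of them loses almost nothing.

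**Lemma 4.1 (Leave-one-out principle).** *Let $a$ have positive integer coordinates, with $s=n-|a|\ge1$. Let $v\in\mathcal V_s$, $w=v/s$, and $\delta=\max_{v'\in\mathcal V_s}F(a+v')-F(a+v)$. Then*
$$V(a)-\sum_iw_iV(a+e_i)\le\frac{\delta+K}{s}+\sum_i\frac{w_i}{a_i}.$$

*Proof.* Let $v^*$ attain $V(a)$. If all $v_i^*\ge1$, then $a+v^*$ remains reachable after any step, so the left side is zero.

Otherwise $v_j^*<1$ for some $j$. Round $v^*$ down and give the remainder to a coordinate other than $j$. The resulting plan lies in $\mathcal V_s$ and has value at least $V(a)-K$. Hence $F(a+v)\ge V(a)-K-\delta$.

Put $z=a+(1-1/s)v^*$, so that $V(a+e_i)\ge F(z+e_i)$. By concavity,
$$F(z+w)\ge(1-1/s)V(a)+F(a+v)/s\ge V(a)-(\delta+K)/s .$$
Finally, the inequalities $1-t\le e^{-t}\le1-t+t^2/2$ for $t\ge0$ give
$$\begin{aligned}
F(z+w)-\sum_iw_iF(z+e_i)
&=\sum_{x\in A}e^{-\langle z,p(x)\rangle}\Bigl(\sum_iw_ie^{-p_i(x)}-e^{-\langle w,p(x)\rangle}\Bigr)\\
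&\le\sum_iw_i\sum_x p_i(x)^2e^{-a_ip_i(x)}\le\sum_i\frac{w_i}{a_i}.
\end{aligned}$$
Combining these bounds proves the lemma. ∎

**Estimating the value of a plan.** For nonempty $U\subseteq[K]$, let $H_U(a)$ be the set of interesting items seen exactly once on each tape in $U$ and never on the other tapes. Define
$$\omega(t,p)=\int_0^te^{-rp}\,dr,\qquad T_U(a,v)=\sum_{x\in H_U(a)}\ \prod_{i\in U}\frac{\omega(v_i,p_i(x))}{a_i}.$$
For fixed $a$, an item $x\in A$ lies in $H_U(a)$ with probability $e^{-\langle a,p(x)\rangle}\prod_{i\in U}a_ip_i(x)$. Therefore
$$\mathbb E T_U(a,v)=\sum_{x\in A}e^{-\langle a,p(x)\rangle}\prod_{i\in U}\bigl(1-e^{-v_ip_i(x)}\bigr).\tag{2}$$
If $v$ has a zero coordinate, then $T_{[K]}=0$, and inclusion–exclusion gives
$$F(a+v)-F(a)=\sum_{\emptyset\ne U\subsetneq[K]}(-1)^{|U|+1}\,\mathbb E T_U(a,v).\tag{3}$$

With self-scoring experts, $T_U$ is observable, and we set $\hat T_U=T_U$.

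With uniform experts, we obtain $\hat T_U$ by replacing $p_i(x)=1/N_i$ with an estimate $\hat p_i$. Let $Q$ be the set of all items, interesting or not, seen on tape $i$ during $[0,a_i/2]$. Let $Y$ count the arrivals on that tape during $(a_i/2,a_i]$ that belong to $Q$. Set $\hat p_i=2Y/(a_i|Q|)$, or $\hat p_i=0$ if $Q$ is empty.

In both models, let $\hat G(a,v)$ be the right side of (3) with $\hat T_U$ in place of $\mathbb E T_U$.

**A per-expert bonus covers the error.** Set
$$d=\max\{2,K-1\},\qquad L=5K\log 2n,\qquad B=65K2^K,$$
$$\varepsilon(t)=\sqrt{Ln^{d-1}/t^{d}},\qquad a_0=\bigl\lceil(B^2Ln^{d-1})^{1/d}\bigr\rceil .$$

**Lemma 4.2.** *In either model, the following holds with probability at least $1-1/n$ over the tapes. For all $a\in\{a_0,\dots,n\}^K$ and all $v\in\{0,\dots,n\}^K$ with a zero coordinate,*
$$\bigl|\hat G(a,v)-F(a+v)+F(a)\bigr|\le B\sum_iv_i\,\varepsilon(a_i).$$

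The proof is in Appendix B.3.

**Algorithm 1 (LOOP).** If $Ka_0\ge n$, act arbitrarily. Otherwise, give $a_0$ rounds to each expert. Then repeat the following while $s=n-|a|\ge1$.

1. Choose $v\in\mathcal V_s$ maximizing $\hat G(a,v)+B\sum_iv_i\varepsilon(a_i)$.
2. Draw an expert $I$ with $\Pr(I=i)=v_i/s$.
3. Advance tape $I$ by one time unit.

Stop early if $n$ requests have been made. If requests remain at the end, spend them arbitrarily.

**LOOP attains the optimal exponent.**

**Theorem 4.3 (Upper bound).** *There is an absolute constant $C$ such that, on every instance of either model, LOOP satisfies*
$$\mathrm{Reg}_n\le\begin{cases}CK\,n^{1-\frac1{K-1}}(\log 2n)^{\frac1{K-1}},&K\ge4,\\[2pt] C\sqrt n\,(\log 2n)^{3/2},&K=2,3.\end{cases}$$

The proof is in Appendix B.4. Together with Theorem 3.4, it gives the following rates up to logarithmic factors.

| Number of experts | $2$ or $3$ | $4$ | $5$ | fixed $K\ge3$ |
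|---|---|---|---|---|
| Disjoint supports (previously known) | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| Overlapping supports, either model | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ | $n^{1-1/(K-1)}$ |

> **Takeaways.** If the optimal plan uses every expert, any next step is harmless. If it omits an expert, its value can be estimated from coincidences among at most $K-1$ experts. LOOP does not need to know which case holds. For $K\ge4$, with a known horizon and supports all of order $N$, the optimal worst-case rate for $\mathrm{Reg}_n/N$ is $N^{-1/(K-1)}$ up to a logarithmic factor.

## 5 Conclusion

We determined the minimax regret exponent for discovery with any fixed number of overlapping experts that are uniform or self-scoring. Good-UCB can have linear regret in these models, while leave-one-out planning attains the optimal exponent.

Three limitations remain. The upper and lower bounds differ by a logarithmic factor. If all supports must have exactly the same size and $K\ge4$, we locate the exponent only between $1-1/(K-2)$ and $1-1/(K-1)$. Finally, enumerating plans takes time $n^{O(K)}$, which is polynomial only for fixed $K$.

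## A Related Works

**Sequential discovery.** The closest work is Bubeck et al. (2011, 2013). Besides their results for disjoint supports, they give a two-request example in which overlap makes the greedy oracle suboptimal. Proposition 3.3 shows a loss that persists in their large-support uniform regime. Lagrée et al. (2017) and Chen et al. (2018) analyze related problems with disjoint populations. Battiston et al. (2018) propose a Bayesian method for shared species. With known distributions, adaptive greedy selection achieves a $1-1/e$ fraction of the optimum (Golovin and Krause, 2011; Asadpour and Nazerzadeh, 2016), which does not give sublinear regret.

**Estimating the unseen.** Our estimator descends from Good (1953) and Good and Toulmin (1956), whose extrapolation method was sharpened by Orlitsky et al. (2016). Its alternating sum is closest to the multi-population estimator of Raghunathan et al. (2017). We weight by known or estimated probabilities, as in Horvitz and Thompson (1952). This leaves only items seen at most once per expert in the sum.

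**Proof techniques.** Optimistic bonuses follow Auer et al. (2002a). Berthet and Perchet (2017) combine them with incremental optimization of a function of the allocation. Parity constructions that preserve low-order intersections are classical in approximate inclusion–exclusion (Linial and Nisan, 1990). Matching moments to obtain indistinguishable Poisson counts follows Raskhodnikova et al. (2009). To our knowledge, Lemma 4.1 and the instances that match it are new.

## B Proofs

### B.1 Accuracy of the proxy (Lemma 2.1)

For an integer vector $a$ with $|a|=n$, let $D(a)$ count the distinct interesting items among the first $a_i$ draws of each expert $i$. Changing one draw changes $D(a)$ by at most one. By the bounded-differences inequality, $D(a)-\mathbb E D(a)$ is sub-Gaussian with variance proxy $n/4$. There are at most $(n+1)^{K-1}$ such vectors, so
$$\mathbb E\max_a|D(a)-\mathbb E D(a)|\le\sqrt{(Kn/2)\log 2n}.$$

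For independent $Z_i\sim\mathrm{Poi}(a_i)$, we have $\mathbb E D(Z)=F(a)$. Hence
$$|\mathbb E D(a)-F(a)|\le\sum_i\mathbb E|Z_i-a_i|\le\sqrt{Kn}.$$
The two errors sum to at most $\Delta_n$, and $D_n=D(\mathbf n)$. This proves the first claim and the upper bound on $\mathrm{OPT}_n$.

For the lower bound, round a maximizer of $F$ down and spend the remaining requests on expert 1. This loses at most $K$ in $F$. ∎

### B.2 The lower bound (Theorem 3.4)

Write $M_W(\nu)=\sum_{S\supseteq W}\nu_S$. Thus $mM_W(\nu)$ interesting items lie in all the supports indexed by $W$. In this subsection, constants may depend on $K$ and the fixed arrays, but not on $m$ or $n$.

**Lemma B.1.** *Fix an integer $k\ge3$, a vector $\sigma$, and arrays $\nu^0,\nu^1,\dots,\nu^K$. Assume the following.*

1. *$M_W(\nu^j)=M_W(\nu^0)$ for all $j$ and all $W$ with $1\le|W|<k$.*
2. *There are $\theta,\gamma>0$ with the following property. For all $j\in[K]$, all $m$, and all $n\in[\theta m,2\theta m]$, the instance $\mathcal I(\nu^j,\sigma,m)$ admits $z\in\mathbb R_+^K$ and $\mu$ such that*
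$$|z|=n,\qquad z_j=0,\qquad \partial_iF(z)=\mu\ \ (i\ne j),\qquad \partial_jF(z)\le\mu-\gamma .$$

*Then, for large $n$, every policy has regret $\Omega(n^{1-1/k})$ on a relabeling of some $\mathcal I(\nu^j,\sigma,\lfloor n/\theta\rfloor)$.*

*Proof.* Let $m=\lfloor n/\theta\rfloor$. Label the items by a uniformly random injection into a finite set that is large enough for all $K+1$ instances. Let $\Pr_j$ denote the resulting law under $\nu^j$. Consider the tapes up to time $u=c_0n^{1-1/k}$, where the constant $c_0>0$ is chosen below.

*Reduction to counts.* An item in support $i$ appears on tape $i$ with probability
$$q_i=1-e^{-u/(m\sigma_i)}\le q:=u/m,$$
independently over items and tapes. For nonempty $U$, let $\Phi_U$ count the interesting items that appear on exactly the tapes in $U$.

Given $\Phi$, the observed tapes have the same law in every instance. Indeed, an item appearing on tape $i$ follows a Poisson process of rate $1/(m\sigma_i)$ conditioned to be nonempty. The numbers of uninteresting items agree by assumption 1. The observed labels are uniformly random and distinct. It therefore suffices to compare the laws of $\Phi$.

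*Comparison of counts.* The number of items of type $S$ that appear at all is binomial, with success probability at most $Kq$. The total variation distance between $\mathrm{Bin}(r,\pi)$ and $\mathrm{Poi}(r\pi)$ is at most $\pi$ (Barbour and Hall, 1984). Apply this to each type and use Poisson thinning. Up to total variation $2^KKq$, the $\Phi_U$ are independent Poisson variables with means
$$m\sum_{S\supseteq U}\nu_S^j\prod_{i\in U}q_i\prod_{i\in S\setminus U}(1-q_i)=m\sum_{W\supseteq U}(-1)^{|W\setminus U|}M_W(\nu^j)\prod_{i\in W}q_i .$$

By assumption 1, these means differ between instances by $O(mq^k)$. The total variation distance between two Poisson laws is at most the difference of their means. So the truncated tapes under $\Pr_j$ and $\Pr_0$ are at distance $O(q+mq^k)$. Here $q\to0$ and $mq^k\le c_0^k(2\theta)^{k-1}$. Choose $c_0$ so that the distance is at most $1/(4K)$ for large $n$.

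*Regret.* Let $n_0=\lfloor u/2\rfloor$. Let $E_j$ be the event that every tape has at least $n_0$ arrivals by time $u$ and that at least $n_0/K$ of the first $n_0$ requests go to expert $j$. This event depends only on the truncated tapes and the policy's randomness.

The union of the $E_j$ has probability tending to one, so some $j$ has $\Pr_0(E_j)\ge1/(2K)$. Then $\Pr_j(E_j)\ge1/(4K)$, and $\mathbb E_jn_j\ge n_0/(4K^2)$. By Lemma 3.2, the regret averaged over labelings is at least
$$\gamma n_0/(4K^2)-2\Delta_n-K.$$
Since $k\ge3$, this is $\Omega(n^{1-1/k})$. ∎

**Proof of part (a).** Set $\sigma_i=32^K4^i$ and
$$\nu_S^0=\begin{cases}16^i,&S=\{i\},\\0,&|S|=2,\\16^K,&|S|\ge3,\end{cases}\qquad \nu_S^j=\nu_S^0+(-1)^{|S|}16^j\,\mathbf 1\{j\in S\}.$$
All entries lie in $[0,2\cdot16^K]$, so the instances are valid. Moreover,
$$M_W(\nu^j)-M_W(\nu^0)=16^j\sum_{S\supseteq W\cup\{j\}}(-1)^{|S|},$$
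which vanishes when $|W|\le K-2$. Thus assumption 1 holds with $k=K-1$.

For assumption 2, fix $j$. For $i\ne j$, we have
$$\nu^j_{\{j\}}=0,\qquad \nu^j_{\{i\}}=16^i,\qquad \nu^j_{\{i,j\}}=16^j.$$
Let $z$ maximize $F$ subject to $|z|=n$ and $z_j=0$. Equivalently, $z$ minimizes $\sum_S\nu^j_S\prod_{i\in S}y_i$, with $y$ as in (1).

Every type that is present contains an expert other than $j$. Splitting the budget equally among those experts therefore makes this sum tend to zero as $\theta\to\infty$, uniformly over $m$ and $n\ge\theta m$. At $z$, the sum is at least $\eta:=\max_{i\ne j}y_i$. So we can make $\eta$ as small as we wish by fixing $\theta$ large.

In particular, $z_i>0$ for all $i\ne j$, and the corresponding derivatives share a value $\mu$. By (1),
$$\mu\ge\frac{(16^i+16^j)y_i}{\sigma_i}\quad(i\ne j),\qquad \partial_jF(z)\le(1+O(\eta))\frac{16^j}{\sigma_j}\sum_{i\ne j}y_i .$$
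The second bound holds because each type of size at least three contributes $O(\eta^2)$. Combining the two bounds gives
$$\partial_jF(z)\le(1+O(\eta))\,\mu\sum_{i\ne j}\frac{4^{i+j}}{16^i+16^j}\le(1+O(\eta))\,\mu\sum_{i\ne j}4^{-|i-j|}.$$
The last sum is at most $2/3$. For a large fixed $\theta$, we therefore have $\partial_jF(z)\le3\mu/4$.

Since $n\le2\theta m$, we also have $\mu\ge e^{-2\theta}/\max_i\sigma_i$. Assumption 2 follows, and Lemma B.1 proves (a). ∎

**Proof of part (b).** Set $\sigma_i=K2^K$ for all $i$. Let $\nu_S^0$ equal $1$, $0$ or $K$ according as $|S|=1$, $|S|=2$ or $|S|\ge3$. Define
$$\nu_S^j=\nu_S^0+(-1)^{|S|}(2-|S|)\,\mathbf 1\{j\in S\}\in[0,2K].$$
The alternating sum of an affine function over a cube of dimension at least two is zero. Hence the $M_W$ agree for $|W|\le K-3$, which is assumption 1 with $k=K-2$.

Choose $z$, $\eta$ and $\mu$ as in (a). Then $\mu\ge\eta/\sigma_j$. Every type present that contains $j$ has size at least three, so $\partial_jF(z)=O(\eta^2)\le3\mu/4$ for large $\theta$. The same lower bound on $\mu$ gives assumption 2, and Lemma B.1 applies. ∎

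**Proof of part (c).** Take disjoint, randomly labeled supports of equal size $N$, and let $N\to\infty$ with $n$ fixed. The probability of any repeated item tends to zero. The problem becomes a Bernoulli bandit whose means are the fractions of interesting items. Its minimax regret is $\Omega(\sqrt n)$ (Auer et al., 2002b). ∎

### B.3 Validity of the bonus (Lemma 4.2)

For $a_0\le t\le n$, the parameter choices give
$$\sqrt{L/t}\le\sqrt{nL}/t\le\varepsilon(t)\le1/B.\tag{4}$$

**Exact scores.** Fix $a$, $v$ and a nonempty $U\subsetneq[K]$. Write $v_U=\min_{i\in U}v_i$ and $a_U=\min_{i\in U}a_i$. If $v_U=0$, then $T_U=\hat T_U=0$, so assume $v_U>0$.

By (2), $\mathbb E T_U\le v_U$. The variable $T_U$ is a sum of independent nonnegative terms, one per item. Since $|U|\le d$, each term is at most
$$b:=\prod_{i\in U}\frac{v_i}{a_i}\le\frac{v_Un^{|U|-1}}{a_U^{|U|}}\le\frac{v_U\,\varepsilon(a_U)^2}{L}.$$
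In particular, $\mathrm{Var}(T_U)\le bv_U$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|T_U-\mathbb E T_U|\le\sqrt{2bv_UL}+\tfrac23bL\le2v_U\,\varepsilon(a_U).\tag{5}$$
On this event we also have $T_U\le2v_U$.

**Estimated scores.** Fix a uniform expert with $p=1/N$ and an integer tape time $t\in[a_0,n]$. For $X\sim\mathrm{Poi}(\lambda)$ and $r>0$, the Chernoff bound gives
$$\Pr(\sqrt X\ge\sqrt\lambda+r)\le e^{-r^2},\qquad \Pr(\sqrt X\le\sqrt\lambda-r)\le e^{-r^2},$$
because $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$.

While fewer than $N/8$ distinct items have appeared, new ones arrive at rate at least $7/8$. Thus
$$\Pr\bigl(|Q|<\min\{t,N\}/8\bigr)\le\Pr\bigl(\mathrm{Poi}(7t/16)<t/8\bigr)\le e^{-t/11}\le e^{-L}.$$
Given $Q$, we have $Y\sim\mathrm{Poi}(t|Q|p/2)$. So, with probability at least $1-3e^{-L}$,
$$|\sqrt{\hat p}-\sqrt p|\le4\sqrt{\frac{L}{t\min\{t,N\}}}.\tag{6}$$

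For $0<h\le n$, the quantity $-\partial_p\log\omega(h,p)$ is the mean of a rate-$p$ exponential variable conditioned to lie in $[0,h]$. It is therefore between $0$ and $\min\{h,1/p\}\le\sqrt{n/p}$. Integrating in $p$ gives
$$\rho:=\Bigl|\log\frac{\omega(h,\hat p)}{\omega(h,p)}\Bigr|\le\min\Bigl\{2\sqrt n\,|\sqrt{\hat p}-\sqrt p|,\ \bigl|\log(\hat p/p)\bigr|\Bigr\}.$$
There are two cases.

- If $N\ge t$, the first bound and (6) give $\rho\le8\sqrt{nL}/t$.
- If $N<t$, then (6) gives $|\sqrt{\hat p/p}-1|\le4\sqrt{L/t}\le1/2$. The second bound then gives $\rho\le16\sqrt{L/t}$.

By (4), $\rho\le16\varepsilon(t)$ in both cases. Hence $\hat T_U=e^{\xi}T_U$ with $|\xi|\le16K\varepsilon(a_U)\le1$, and
$$|\hat T_U-T_U|\le2|\xi|T_U\le64K\,v_U\,\varepsilon(a_U).\tag{7}$$

**Union bound.** There are at most $(2n)^{3K}$ triples $(a,v,U)$ and at most $Kn$ pairs $(i,t)$. The probability that (5) or (6) ever fails is at most
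$$\bigl(2(2n)^{3K}+3Kn\bigr)e^{-L}\le1/n.$$
Taking an index $i\in U$ with $a_i=a_U$ shows that $v_U\varepsilon(a_U)\le\sum_iv_i\varepsilon(a_i)$. Now sum (5) and (7) over the fewer than $2^K$ sets in (3), and use $64K+2\le65K$. ∎

### B.4 The regret of LOOP (Theorem 4.3)

Since $K\le d+1$, the quantity $(5KB^2)^{1/d}$ is bounded by an absolute constant. Thus
$$a_0=O\bigl(n^{1-1/d}(\log 2n)^{1/d}\bigr).\tag{8}$$
If $Ka_0\ge n$, the theorem follows from $\mathrm{Reg}_n\le n$. Assume $Ka_0<n$. We first let LOOP run all $n$ rounds without stopping, and write $a^{\mathrm{fin}}$ for its final tape times.

**Initial rounds.** By monotonicity, concavity and $F^*\le n$,
$$V(a_0,\dots,a_0)\ge(1-Ka_0/n)F^*\ge F^*-Ka_0.$$

**Remaining rounds.** Condition on tapes for which the conclusion of Lemma 4.2 holds. The randomness used to draw $I$ is independent of the tapes, so $I$ still has law $v/s$ in each round.

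Since LOOP maximizes an upper confidence bound over $\mathcal V_s$, its plan satisfies $\delta\le2B\sum_iv_i\varepsilon(a_i)$ in Lemma 4.1. The expected decrease of $V$ in that round is therefore at most
$$\frac Ks+\mathbb E_I\Bigl[2B\varepsilon(a_I)+\frac1{a_I}\Bigr].$$
Each pair $(I,a_I)$ occurs in at most one round, and $B\varepsilon(t)\le(a_0/t)^{d/2}$. Also $V(a^{\mathrm{fin}})=F(a^{\mathrm{fin}})$. The excluded tapes have probability at most $1/n$ and cost at most $n$. Summing over rounds gives
$$F^*-\mathbb E F(a^{\mathrm{fin}})\le Ka_0+2K\sum_{t=a_0}^n\Bigl(\frac{a_0}t\Bigr)^{d/2}+2K(1+\log n)+1.\tag{9}$$
The sum over $t$ is at most $3a_0$ when $d\ge3$, and at most $a_0(1+\log n)$ when $d=2$.

**From rounds to requests.** Let $Z_i$ count the requests to expert $i$ in the unstopped run. Then $Z_i-a_i^{\mathrm{fin}}$ is the final value of a martingale and has second moment $\mathbb E a_i^{\mathrm{fin}}$. Also $|Z|\sim\mathrm{Poi}(n)$.

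Stopping or padding at $n$ requests changes $Z$ by $\bigl||Z|-n\bigr|$ in $\ell_1$ norm. Hence
$$\mathbb E\|\mathbf n-a^{\mathrm{fin}}\|_1\le\sqrt{Kn}+\sqrt n.$$
Since $F$ is 1-Lipschitz in this norm, Lemma 2.1 yields
$$\mathrm{Reg}_n\le F^*-\mathbb E F(a^{\mathrm{fin}})+2\Delta_n+2\sqrt{Kn}.$$
Substituting (8) and (9) proves both cases of the theorem. ∎
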